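\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\newcommand{\re}{\mathbb{R}}
\newcommand{\Dt}{\Delta}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\stp}{\mathrm{stop}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{The Limits of Sparse SOS Relaxations\\
without the Running Intersection Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the number to which sparse sum of squares (SOS)
relaxations converge when the blocks of variables are used as given,
with no chordal extension. Under the running intersection property this
number is the global minimum. For every other sparsity pattern, including
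the triangle on three variables, we prove that no algorithm decides whether
it is the global minimum. For blocks of two variables forming a connected
graph with two independent cycles, we determine all the limits that arise
from rational data: they are exactly the left computably enumerable reals.
In particular, the relaxations of a problem in four variables can converge
to Chaitin's constant. Over a box the limit is always computable, but its
equality with the minimum is still undecidable, already for quadratic
objectives with three blocks.
\end{abstract}

\noindent
{\bf Key words:} Polynomial optimization, sum of squares (SOS), sparsity,
running intersection property, invariant measures, undecidability

\section{Introduction}

A sum of polynomials, each in a few variables, can be bounded from below by
SOS certificates that use the same small blocks of variables. The usual
practice is to enlarge the blocks first, by a chordal extension. Nie and
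Demmel \cite{ND} proposed to leave them as they are, which can be much
cheaper. At the end of their paper they observe that, for constrained
problems, the loss need not disappear as the relaxation order grows. For the
vertex cover problem on a triangle the minimum is $2$, and no order gives a
bound above $3/2$. The bounds still increase to some limit. That limit is the
subject of this paper.

Let $\Dt=(\Dt_1,\dots,\Dt_m)$ be a {\it pattern}, that is, a list of
{\it blocks} $\Dt_i\subseteq[n]$ covering $[n]$. Consider
\begin{equation}\label{pop}
f^*=\min\ f(x)=\sum_{i=1}^m f_i(x_{\Dt_i})
\quad\text{s.t.}\quad
x_{\Dt_i}\in K_i=\{g_{i1}\ge0,\dots,g_{is_i}\ge0\},\quad i\in[m].
\end{equation}
By a {\it problem} we always mean a feasible instance of \eqref{pop} with
rational coefficients, in which every block has a ball constraint
$B-\|x_{\Dt_i}\|_2^2\ge0$. Put $g_{i0}=1$. Let $Q_i^k$ be the set of sums
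$\sum_j\sigma_jg_{ij}$, where each $\sigma_j$ is SOS in $x_{\Dt_i}$ and
$\deg(\sigma_jg_{ij})\le2k$. The sparse SOS bounds and their limit are
\[
f_k^*=\sup\{\gamma:\ f-\gamma\in Q_1^k+\dots+Q_m^k\},\qquad
f_\infty^*=\lim_{k\to\infty}f_k^*\le f^*.
\]
We say the relaxations are {\it asymptotically exact} if $f^*_\infty=f^*$.
There are two basic questions. Can one tell from the data whether the
relaxations are asymptotically exact? And which numbers occur as
$f^*_\infty$? For the vertex cover problem both are easy, because the limit
is the value of a finite linear program. In general, $f^*$ and every finite
$f_k^*$ are algebraic numbers that quantifier elimination can compute. We
will see that their limit behaves very differently.

\medskip\noindent
{\bf Prior work}\,
Sparse relaxations based on chordal extension are due to Waki et al.\
\cite{WKKM}. Lasserre \cite{Las} proved asymptotic exactness under the
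running intersection property. The obstruction for other patterns goes back
to Vorob'ev \cite{Vor}: measures that agree on overlaps need not come from a
global measure. Examples with a gap, in which the $K_i$ are finite, appear in
\cite{ND} and \cite[Example~3.4]{NQTZ}. Nie, Qu, Tang and Zhang \cite{NQTZ}
characterize when $f_k^*=f^*$ for some finite $k$. Vargas \cite{Var} showed
that deciding the latter property is NP-hard for the dense hierarchy. These
two results concern finite convergence. To our knowledge, the two questions
above about the limit have not been considered. For noncommutative
hierarchies, undecidability follows from \cite{MIP}, but there the
optimization problem is itself unsolvable. Here it is solvable, and the
difficulty is created by the relaxation.

Our proofs borrow several ideas. Kurganskyy, Potapov and Sancho-Caparrini
\cite{KPS} simulated counter machines by piecewise algebraic maps of one
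variable, and Lemma~\ref{sim} is a version of their construction.
Section~5 uses the standard piecewise affine simulation in several variables
(see \cite{KCG}). Moment relaxations for invariant measures are studied in
\cite{KHM}, and the computability of optimal ergodic averages in \cite{GH}.
Section~4 uses discounted occupation measures, as in Markov decision theory
\cite{Put}, and the description of left computably enumerable reals as
halting probabilities \cite{CHKW}. Its conclusions are analogous to the
characterization of entropies by Hochman and Meyerovitch \cite{HM}, and to
the $\Pi_2$-completeness of almost sure termination \cite{KK}.

\medskip\noindent
{\bf Our contributions}\,
First, we prove a dichotomy for all patterns (Theorem~\ref{dich}). Either the
running intersection property holds and asymptotic exactness is automatic, or
asymptotic exactness is undecidable for that fixed pattern. So there is no
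general test for when the chordal extension may be skipped, even for three
variables.

Second, we determine the possible limits when the blocks are the edges of a
graph with two independent cycles in one component (Theorem~\ref{values}).
Being the limit of a computable nondecreasing sequence is an obvious necessary
condition, and we show that it is sufficient. For these patterns asymptotic
exactness is $\Pi_2$-complete, hence strictly harder than the halting problem.

Third, we treat problems whose only constraints are $0\le x_j\le1$
(Theorem~\ref{box}). Here the limit is computable. Asymptotic exactness is
nevertheless $\Pi_1$-complete, for quadratic objectives and one fixed pattern
of three blocks.

\medskip\noindent
{\bf Outline}\,
Section~2 collects background on patterns, measures and computability.
Section~3 proves the dichotomy, Section~4 determines the limits, and Section~5
deals with boxes. Section~6 lists some remaining questions.

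\section{Preliminaries}

All measures are Borel measures, and $\delta_z$ is the point mass at $z$. An
equation is treated as two inequalities. In our constructions the ball
constraints are added last, with $B$ so large that they hold at every point
used. We do not mention them again.

\subsection{Sparsity patterns}

A pattern has the {\it running intersection property} (RIP) if, after
reordering, each $\Dt_{i+1}\cap(\Dt_1\cup\dots\cup\Dt_i)$ lies in some
$\Dt_k$ with $k\le i$. Join two variables when they share a block. By
\cite{BFMY}, the RIP holds if and only if this graph is chordal and each of
its cliques lies in a block.

For $W\subseteq[n]$, call the sets $\Dt_i\cap W$ the {\it traces} on $W$.
If the RIP fails, let $W$ be a chordless cycle of length at least four, or a
minimal clique contained in no block. Then the maximal traces on $W$ are
\begin{equation}\label{obs}
\text{the edges of a cycle, \quad or all subsets of $W$ of size $|W|-1$,
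where $|W|\ge4$.}
\end{equation}
A minimal clique with three elements falls under the first case. The same
reduction is used in \cite{AK}.

\subsection{The limit and consistent measures}

Probability measures $\mu_i$ on $K_i$, $i\in[m]$, form a {\it consistent
family} if $\mu_i$ and $\mu_j$ have the same marginal on $\Dt_i\cap\Dt_j$ for
all $i,j$. The {\it cost} of the family is $\sum_i\int f_i\,d\mu_i$. The next
lemma is standard and is implicit in \cite{Las}.

\begin{lem}\label{limit}
The limit $f^*_\infty$ is the infimum of the costs of all consistent families.
\end{lem}
\begin{proof}
Let $V=\sum_i\re[x_{\Dt_i}]$ and $C=\sum_i\bigcup_kQ_i^k$. A consistent family
defines a linear functional on $V$ that is nonnegative on $C$. So its cost is
at least $f^*_\infty$.

Conversely, let $\gamma>f^*_\infty$, so that $f-\gamma\notin C$. The ball
constraints make $1$ an algebraic interior point of $C$ in $V$. By separation,
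there is a linear functional $L$ on $V$ with $L\ge0$ on $C$, $L(1)=1$ and
$L(f)\le\gamma$. By Putinar's theorem \cite{Pu}, the restriction of $L$ to
$\re[x_{\Dt_i}]$ is integration against a probability measure $\mu_i$ on
$K_i$. Compactly supported measures are determined by their moments. Hence
the $\mu_i$ are consistent, and their cost is $L(f)\le\gamma$.
\end{proof}

Thus $f^*_\infty$ depends on the sets $K_i$, and not on the inequalities chosen
to describe them.

\subsection{Computability and counter machines}

A real number is {\it left computably enumerable} (left-c.e.) if it is the
limit of a computable nondecreasing sequence of rationals. It is
{\it computable} if an algorithm approximates it to any requested accuracy.
A property is in $\Pi_1$, respectively $\Pi_2$, if it has the form
$\forall a\,P$, respectively $\forall a\,\exists b\,P$, with $P$ decidable.
Nonhalting is $\Pi_1$-complete, and the infinitude of a computably enumerable
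set is $\Pi_2$-complete \cite{Soa}.

For rational $\gamma$, Tarski's procedure decides whether $\gamma<f^*$ and
whether $f-\gamma\in\sum_iQ_i^k$. Consequently,
\begin{equation}\label{upper}
f^*_\infty\text{ is always left-c.e., and asymptotic exactness is in }\Pi_2.
\end{equation}

A {\it counter machine} has counters $c_1,\dots,c_d\in\{0,1,2,\dots\}$ and
finitely many instructions, among them an initial instruction $q_0$ and a
different instruction ``stop''. An {\it increment} adds one to some $c_j$ and
jumps to another instruction. A {\it test} jumps to $q'$ if $c_j=0$; otherwise
it subtracts one from $c_j$ and jumps to $q''$. Such machines compute every
computable function, and some fixed machine has a $\Pi_1$-complete set of
nonhalting inputs \cite{Min}. In Section~4 we also allow a {\it coin}
instruction, which jumps to one of two instructions according to an outcome
$b\in\{0,1\}$.

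\section{Deciding asymptotic exactness}

\subsection{Cycles and invariant measures}

The next lemma shows that each cycle of the pattern lets us require a measure
on the line to be invariant under one relation.

\begin{lem}\label{cyc}
Let $\Dt$ be the edge set of a graph in which some component has at least $r$
edges outside a spanning tree. Let $R_1,\dots,R_r\subset\re^2$ be compact sets
given by rational polynomial inequalities, with a common point on the
diagonal, and let $F\in\mathbb Q[x,y]$. One can compute a problem with pattern
$\Dt$ such that
\[
f^*=\min\{F(x,x):(x,x)\in R_1\cap\dots\cap R_r\},\qquad
f^*_\infty=\inf\int F\,d\pi_1 .
\]
The infimum is over probability measures $\pi_j$ on $R_j$, $j\in[r]$, whose
$2r$ marginals are all equal.
\end{lem}
\begin{proof}
Impose $x_a=x_b$ on every edge $\{a,b\}$ of the spanning tree. Impose
$R_1,\dots,R_r$ on $r$ other edges of the component, and put the objective $F$
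on the edge carrying $R_1$. Set the variables of other components to zero.
The formula for $f^*$ is clear. In a consistent family, all variables of the
component have the same marginal. Conversely, given the $\pi_j$, use the
diagonal coupling on the remaining edges of the component. Now apply
Lemma~\ref{limit}.
\end{proof}

\begin{exm}\label{log}
Take the triangle $\{1,2\},\{2,3\},\{1,3\}$ and $F=x$. Let $R_1$ be given by
$x,y\in[1,3]\cup\{7\}$, which is one quartic inequality in each variable, and
\[
(y-2x)(3y-2x)\big((x-7)^2+(y-7)^2\big)=0 .
\]
The only diagonal point is $(7,7)$, so $f^*=7$. At every other point of $R_1$
we have $x,y\in[1,3]$ and $\log_3y\equiv\log_3x+\log_32\pmod 1$. An irrational
rotation preserves only Lebesgue measure. So the admissible marginals are the
mixtures of $\delta_7$ and the measure $dx/(x\ln3)$ on $[1,3]$. Therefore
$f^*_\infty=2/\ln3$, a transcendental number.
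\end{exm}

\subsection{Counter machines in one variable}

A {\it diagram} is a finite set of labels with at most one arrow for each
ordered pair $(p,q)$ of labels. Each arrow carries an equation
$h_{pq}(u,v)=0$, where $h_{pq}\in\mathbb Q[u,v]$. A {\it state} is a pair
$(q,u)$ with $u\in[0,1]$, and $u$ is called the {\it register}. There is a
{\it transition} $(p,u)\to(q,v)$ if the arrow $(p,q)$ exists and
$h_{pq}(u,v)=0$. An {\it identity arrow} carries $v=u$.

An arrow is {\it ordinary} if $h_{pq}$, as a polynomial in $u$, has positive
degree and a constant leading coefficient. A diagram is {\it rooted} if it has
a label $*$, with no loop, such that
\begin{itemize}
\item arrows into $*$ carry $v=0$;
\item arrows out of $*$ carry $u^2+(v-\eta)^2=0$ for some rational
$\eta\in[0,1]$;
\item all other arrows are ordinary.
\end{itemize}
We also write $*$ for the state $(*,0)$. Each arrow out of $*$ gives a single
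transition.

Given integers $b_q$ that differ pairwise by at least $3$, we identify the
state $(q,u)$ with the real number $b_q+u$. The transitions then form a
compact set $R\subset\re^2$.

\begin{lem}\label{enc}
(i) One can compute rational polynomial inequalities that define $R$.

(ii) Suppose the diagram is rooted, and mark one transition out of $*$. One can
compute the $b_q$ and a polynomial $\chi\in\mathbb Q[x,y]$ that equals $1$ at
the marked transition and $0$ on the rest of $R$.
\end{lem}
\begin{proof}
Put $H_{pq}=h_{pq}(x-b_p,y-b_q)$, and $H_{pq}=1$ if there is no arrow $(p,q)$.

(i) The inequality $\prod_q(x-b_q)(x-b_q-1)\le0$ and its analogue for $y$
define the union of the squares $[b_p,b_p+1]\times[b_q,b_q+1]$. The polynomial
\[
s_{pq}=1-(x-b_p-\tfrac12)^2-(y-b_q-\tfrac12)^2
\]
is positive on the square $(p,q)$ and negative on the others. So
$s_{pq}H_{pq}^2\le0$ forces $H_{pq}=0$ on that square and imposes nothing on
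the others. These inequalities, for all $(p,q)$, complete the description.

(ii) Give the labels other than $*$ the positions $3,6,9,\dots$, and let
$b_*\le0$. The marked transition is a point $P=(b_*,y_0)$, where $y_0\ge3$ does
not depend on $b_*$. The polynomials $H_{pq}$ of the unmarked arrows that meet
$*$ are nonzero at $P$. For an ordinary arrow, $H_{pq}(x,y_0)$ is a nonzero
polynomial in $x$. Choose $b_*$ to avoid all roots of these polynomials. Then
take $\chi=\prod H_{pq}/H_{pq}(P)$, with the product over all unmarked arrows.
\end{proof}

Let $p_1,p_2,\dots$ be the primes. The {\it code} of a configuration, with
instruction $q$ and counters $c_j$, is the state $(q,2^{-N})$ with
$N=\prod_jp_j^{c_j}$.

\begin{lem}[cf.\ \cite{KPS}]\label{sim}
For each counter machine one can compute a diagram with ordinary arrows and no
loops, whose labels include the instructions, with the following properties.
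\begin{enumerate}
\item From the code of a configuration at an increment or a test, a finite
path through auxiliary labels leads to the code of the next configuration.
Every state on this path, before the last, has exactly one successor.
\item A coin instruction $q$ has just two outgoing arrows. They are identity
arrows to auxiliary labels $q^0,q^1$, which have no other incoming arrows.
The only arrow out of $q^b$ is an identity arrow to the target of outcome $b$.
\item No arrow leaves the label $\stp$.
\end{enumerate}
\end{lem}
\begin{proof}
Only the first property needs a construction. Let $p=p_j$. For an increment of
$c_j$, use $v=u^p$ into a fresh label, followed by an identity arrow. For a
test $q$ of $c_j$, use fresh labels $\hat q$ and $q[i]$,
$i\in\mathbb Z/p\mathbb Z$, with the arrows
\[
\begin{array}{ll@{\qquad}ll}
q\to q[1]: & v=u+u^2, & q[i]\to q[i+1]: & v=2u,\\
q[i]\to q'\ \ (i\ne0): & v=2u-1, & q[0]\to\hat q: & v=2u-1,\\
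\hat q\to q'': & v^p=u .
\end{array}
\]
Start at $(q,2^{-N})$. After $i$ steps, $1\le i\le N$, the label is $q[i]$ and
the register is $2^{i-1-N}(1+2^{-N})$. For $i<N$ this is below $1/2$, so only
$v=2u$ has a solution in $[0,1]$. For $i=N$ it is above $1/2$, so only
$v=2u-1$ does, and it restores the value $2^{-N}$. If $p\nmid N$, that is, if
$c_j=0$, we arrive at $(q',2^{-N})$. Otherwise we pass through $\hat q$ and
arrive at $(q'',2^{-N/p})$.
\end{proof}

\subsection{The dichotomy}

\begin{thm}\label{dich}
Fix a pattern $\Dt$. If $\Dt$ has the RIP, then the relaxations of every
problem with pattern $\Dt$ are asymptotically exact. If not, then no algorithm
decides whether the relaxations of a given problem with pattern $\Dt$ are
asymptotically exact.
\end{thm}
\begin{proof}
The first statement is Lasserre's theorem \cite{Las}. For the second, take a
counter machine without coins, and an input. We construct a problem with
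$f^*=0$ such that $f^*_\infty<0$ if and only if the machine halts.

{\it Step 1: cycles.}
Let $z_0$ be the code of the initial configuration. To the diagram of
Lemma~\ref{sim}, add a root with the marked transition $*\to z_0$ and an arrow
$\stp\to *$. Also add an isolated label $\diamond$ with an identity loop. Let
$R$ and $\chi$ be as in Lemma~\ref{enc}, and apply Lemma~\ref{cyc} with
$R_1=R$ and $F=-\chi$. The only loop is at $\diamond$, so $f^*=0$.

If the machine halts, then $*\to z_0$ lies on a finite cycle of transitions.
The uniform measure on these transitions has equal marginals and negative
cost.

Suppose it does not halt. Let $Z$ be the countable set of states reachable
from $z_0$; then $*\notin Z$. Let $\pi$ be a probability measure on $R$ with
both marginals equal to $\mu$. No transition leaves $Z$, so the first marginal
gives $\mu(Z)=\pi(Z\times Z)$. The second marginal gives
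$\mu(Z)\ge\pi(Z\times Z)+\pi(\{(*,z_0)\})$. Hence $\int\chi\,d\pi=0$, and
$f^*_\infty=0$.

{\it Step 2: all subsets of size $|W|-1$.}
Write the variables as $x_1,x_2,x_3,t_1,\dots,t_s$ with $s\ge1$, and put
$\theta=t_1\cdots t_s$. Start from the problem of Step~1 on the triangle, with
objective $f$. In the block $(x_a,x_b,t)$ impose $t_j^2=t_j$ for all $j$, and
$\theta g\ge0$ for each old constraint $g(x_a,x_b)\ge0$. The blocks that omit
some $t_j$ get no constraints. The new objective is $\theta f$, and its
minimum is again $0$. We claim that the new problem has a consistent family of
negative cost if and only if the old one does.

Given such a family for the new problem, condition the measures of the three
blocks $(x_a,x_b,t)$ on $\theta=1$. This event has positive probability, and
$t$ lies in all three blocks. So we obtain a consistent family of negative
cost on the triangle.

Conversely, let $\mu_{12},\mu_{13},\mu_{23}$ be such a family on the triangle,
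with marginals $\mu_1,\mu_2,\mu_3$. Put $\kappa=\mu_1\otimes\mu_2\otimes\mu_3$.
With the coordinates in their natural order, define the signed measures
\[
\lambda=\mu_{12}\otimes\mu_3+\mu_{13}\otimes\mu_2+\mu_{23}\otimes\mu_1-2\kappa,
\qquad
\Lambda=\frac1{1+2s}\Big(\lambda\otimes\delta_{\mathbf 1}
+2\kappa\otimes\sum_{j=1}^s\delta_{\mathbf 1-e_j}\Big).
\]
Here $\mathbf 1$ is the vector of ones and $e_j$ is a unit vector. The marginal
of $\lambda$ on $(x_a,x_b)$ is $\mu_{ab}$. So the marginal of $\Lambda$ on
$(x_a,x_b,t)$ is a probability measure that respects the constraints. When
$t_j$ is omitted, the points $\mathbf 1$ and $\mathbf 1-e_j$ merge. As
$\lambda+2\kappa\ge0$, this marginal is a probability measure too. These
measures are consistent, since they are all marginals of $\Lambda$. Their cost
is the old cost divided by $1+2s$. This proves the claim.

{\it Step 3: general patterns.}
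Choose $W$ as in \eqref{obs}, and take the problem of Step~1 or Step~2 on the
maximal traces. Assign the constraints and the objective of each maximal trace
to one block having that trace. Impose $x_j=0$, for $j\notin W$, in every block
containing $j$. This does not change $f^*$. A consistent family for $\Dt$
restricts to one on the maximal traces. Conversely, a consistent family on the
maximal traces extends to $\Dt$: give each block the appropriate marginal from
a maximal trace containing its own, together with the point mass at zero
outside $W$. Both operations preserve the cost, so $f^*_\infty$ is also
unchanged.
\end{proof}

\section{The values of the limit}

One cycle was enough to simulate a deterministic machine. A second cycle can
force two states to have equal mass, and so it can simulate a fair coin.

\begin{thm}\label{values}
Let $\Dt$ be the edge set of a graph in which some component has more edges
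than vertices. From an algorithm for a sequence of rationals
$0=a_0\le a_1\le\dots\le1$ with limit $\alpha$, one can compute a problem with
pattern $\Dt$ such that
\[
f^*=1,\qquad f^*_\infty=\alpha .
\]
Consequently, the limits $f^*_\infty$ of problems with pattern $\Dt$ are
exactly the left-c.e.\ real numbers.
\end{thm}

The idea is as follows. We run a random machine that stops with probability
$\alpha$, and restart it with probability $1/2$ at every step. Each run
carries a flag. Flag $0$ is a promise that the run would never stop, and it is
rewarded. Fairness of the coin is imposed only on the total mass of the two
flags, so the flag may depend on future outcomes. The best choice is to make
the promise exactly when it is true.

\begin{proof}
The last assertion follows from the first and \eqref{upper}, by adding an
integer to the objective. We prove the first.

{\it Step 1: the machine.}
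For a binary word $w$ of length $k$, let $0.w=\sum_iw_i2^{-i}$. Put $w\in T$ if
$0.w+2^{-k}>a_k$. The set $T$ is decidable, contains the empty word
$\emptyset$, and is closed under prefixes. Its set $T_k$ of words of length $k$
satisfies
\begin{equation}\label{tree}
2^{-k}|T_k|=1-2^{-k}\lfloor2^ka_k\rfloor\longrightarrow1-\alpha .
\end{equation}
Take a counter machine with a single coin instruction $q_c$ that works as
follows. Whenever it reaches $q_c$, its first counter has binary expansion
$1w$, where $w$ is the word of previous outcomes. After the next outcome $b$,
it checks whether $wb\in T$. If so, it updates the counter and returns to
$q_c$; if not, it stops. By \eqref{tree}, with fair coins it stops with
probability $\alpha$.

Let $D$ be its diagram from Lemma~\ref{sim}, with an identity loop added at
$\stp$. Let $S$ be the set of states of $D$, let $z_0$ be the initial state,
and let $Z$ be the countable set of states reachable from $z_0$. For $w\in T$,
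let $y_w$ be the state at $q_c$ after the outcomes $w$, and let $y_w^0,y_w^1$
be its two successors.

The register of $y_w$ determines $w$. Hence there is only one path from $z_0$
to $y_w$; denote its length by $\ell(w)$. It follows that $z_0$ has no
predecessor in $Z$, and that every other state on this path has exactly one.
The only predecessor of $y_w^b$ is $y_w$.

{\it Step 2: the two relations.}
We define two diagrams on a common set of labels. The labels are a root $*$, a
label $\diamond$, and the triples $(q,\phi,\tau)$. Here $q$ is a label of $D$,
$\phi\in\{0,1\}$ is the flag, and $\tau\in\{\circ,+,-\}$. We write the states
with triple labels as $(z,\phi,\tau)$, $z\in S$.

The first diagram has an identity loop at $\diamond$ and the transitions
\[
\begin{array}{ll}
*\to(z_0,\phi,\circ), &\\
(z,\phi,\circ)\to(z,\phi,+)\ \text{ and }\ (z,\phi,\circ)\to(z,\phi,-)
 &\text{unless $z$ has label $\stp$ and $\phi=0$},\\
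(z,\phi,+)\to(z',\phi,\circ) &\text{whenever $z\to z'$ in $D$},\\
(z,\phi,-)\to * .&
\end{array}
\]
It is rooted. Mark the transition $*\to(z_0,0,\circ)$.

The second diagram has only identity arrows. They join, in both directions,
\[
(q,\phi,+)\ \text{ and }\ (q,\phi,-)\quad\text{for all }q,\phi,\qquad
(q_c^0,\phi,\circ)\ \text{ and }\ (q_c^1,\phi',\circ)
\quad\text{for all }\phi,\phi' .
\]
Every label not listed here has a loop.

Choose the positions $b_q$ and the polynomial $\chi$ by Lemma~\ref{enc}(ii) for
the first diagram. Let $R_1,R_2$ be the two sets of transitions, with these
same positions. Apply Lemma~\ref{cyc} with $F=1-5\chi$. The only loop of the
first diagram is at $\diamond$, so $f^*=1$.

{\it Step 3: $f^*_\infty\le\alpha$.}
For an infinite sequence of outcomes, let $z_0,z_1,\dots$ be the corresponding
path in $D$. Put $\phi=1$ if it reaches $\stp$, and $\phi=0$ otherwise. Place
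mass $1/5$ on $*\to(z_0,\phi,\circ)$. For each $t\ge0$, place mass $2^{-t}/10$
on each of the four transitions
\[
(z_t,\phi,\circ)\to(z_t,\phi,\pm),\qquad
(z_t,\phi,+)\to(z_{t+1},\phi,\circ),\qquad
(z_t,\phi,-)\to * .
\]
The total mass is $1$, and every state receives as much as it sends. Average
over fair independent outcomes. This gives a measure $\pi_1$ on $R_1$ with both
marginals equal to one measure $\mu$.

The measure $\mu$ gives equal mass to $(z,\phi,+)$ and $(z,\phi,-)$. After
summing over $\phi$, it also gives equal mass to $(y_w^0,\phi,\circ)$ and
$(y_w^1,\phi,\circ)$. Coupling these equal masses yields a measure $\pi_2$ on
$R_2$ with both marginals $\mu$. The cost is $1-\Pr[\phi=0]=\alpha$.

{\it Step 4: $f^*_\infty\ge\alpha$.}
Let $\pi_1,\pi_2$ be any probability measures on $R_1,R_2$ with all four
marginals equal to $\mu$. Let $\nu_\phi$ be the restriction of $\mu$ to the
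states $(\cdot,\phi,\circ)$, viewed as a measure on $S$. Let $s_\phi$ be the
$\pi_1$-mass of $*\to(z_0,\phi,\circ)$, and let $s=s_0+s_1=\mu(*)$. The cost is
$1-5s_0$.

The restrictions of $\mu$ to $(\cdot,\phi,+)$ and to $(\cdot,\phi,-)$ add up to
$\nu_\phi$ because of $\pi_1$, and they are equal because of $\pi_2$. So each
is $\nu_\phi/2$. The mass entering $*$ is therefore
$s=(\nu_0+\nu_1)(S)/2$. The triple labels have total mass $4s$, and hence
\begin{equation}\label{fifth}
s\le1/5 .
\end{equation}
The balance at the states $(\cdot,\phi,\circ)$ reads
\begin{equation}\label{bal}
\nu_\phi=s_\phi\,\delta_{z_0}+\tfrac12\nu_\phi' ,
\end{equation}
where $\nu'_\phi$ is the second marginal of a measure on the transitions of $D$
whose first marginal is $\nu_\phi$. A state outside $Z$ has all its
predecessors outside $Z$. So \eqref{bal} gives
$\nu_\phi(S\setminus Z)\le\frac12\nu_\phi(S\setminus Z)$, and $\nu_\phi$ is
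concentrated on $Z$.

By Step~1 and \eqref{bal}, we have $\nu_\phi(z_0)=s_\phi$. Along the path to
$y_w$, the mass is exactly halved at every step that does not start at $q_c$.
At $q_c$ we have
\[
\nu_\phi(y_w^0)+\nu_\phi(y_w^1)=\tfrac12\nu_\phi(y_w),\qquad
(\nu_0+\nu_1)(y_w^0)=(\nu_0+\nu_1)(y_w^1),
\]
where the second equation comes from $\pi_2$. For $w\in T$, put
$m_\phi(w)=2^{\ell(w)}\nu_\phi(y_w)$. Then $m_\phi(\emptyset)=s_\phi$, and
$m_\phi(wb)=2^{\ell(w)+1}\nu_\phi(y_w^b)$ whenever $wb\in T$. By induction on
the length,
\[
m_0(w)+m_1(w)=2^{-k}s\qquad(w\in T_k).
\]

Suppose $w\in T$ but $wb\notin T$. Then a finite path of forced steps leads
from $y_w^b$ to a state with label $\stp$. By \eqref{bal}, each step passes on
at least half of the $\nu_0$-mass. The last state has $\nu_0$-mass zero, since
no arrow leaves $(\stp,0,\circ)$. Hence $\nu_0(y_w^b)=0$. It follows that
$m_0(w)$ is the sum of $m_0(wb)$ over the children $wb$ that lie in $T$. For
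every $k$, therefore,
\[
s_0=\sum_{w\in T_k}m_0(w)\le s\,2^{-k}|T_k| .
\]
By \eqref{tree} and \eqref{fifth}, $s_0\le(1-\alpha)/5$. So the cost is at
least $\alpha$.
\end{proof}

\begin{cor}\label{pi2}
For every pattern as in Theorem~\ref{values}, asymptotic exactness is
$\Pi_2$-complete. Moreover, no algorithm distinguishes the problems with
$f^*_\infty=f^*$ from those with $f^*_\infty=f^*-1$.
\end{cor}
\begin{proof}
Membership in $\Pi_2$ is \eqref{upper}. Given a computably enumerable set, let
$n_k$ be the number of its elements listed in the first $k$ steps, and put
$a_k=1-2^{-n_k}$. Then $\alpha=1$ if and only if the set is infinite. For the
second assertion, let $a_k=1$ if a given machine halts in fewer than $k$ steps,
and $a_k=0$ otherwise.
\end{proof}

\begin{exm}
The smallest pattern covered by Theorem~\ref{values} is
\[
\{1,2\},\ \{1,3\},\ \{1,4\},\ \{2,3\},\ \{2,4\}.
\]
Chaitin's halting probability $\Omega\in(0,1)$ is left-c.e.\ and not computable
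\cite{Cha}. So there is a problem in four variables, with rational coefficients
and this pattern, whose sparse SOS bounds increase to $\Omega$. Its minimum is
$1$. If the blocks are enlarged to $\{1,2,3\}$ and $\{1,2,4\}$, the RIP holds
and the bounds converge to $1$.
\end{exm}

\begin{remark}
The degrees in Theorems~\ref{dich} and \ref{values} can be bounded
independently of the input. It suffices to fix one universal machine and to
supply the input through its initial counters. The diagrams then change only
in the number $\eta$ on the arrows out of the root.
\end{remark}

\section{Box constrained problems}

The constructions above rely on constraints that hold exactly. We now take
$K_i=[0,1]^{\Dt_i}$. Then a wrong step of the machine can only be penalized,
and a small error costs very little. We compensate by making the reward for
halting decay faster than errors can grow.

The first lemma replaces a union of polytopes by a quadratic penalty.
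Distances are Euclidean unless stated otherwise.

\begin{lem}\label{pen}
Let $R\subset[0,1]^b$ be a finite union of nonempty rational polytopes. One can
compute a rational quadratic polynomial $P(\zeta,\xi)$, with $\xi$ ranging over
a unit cube, such that
\[
P(\zeta,\xi)\ge\dist(\zeta,R)^2\ \text{ for all }\zeta\in[0,1]^b
\text{ and all }\xi,\qquad
\min_\xi P(\zeta,\xi)=0\ \text{ for }\zeta\in R .
\]
The dimension of $\xi$ depends only on the numbers of polytopes and of their
defining inequalities.
\end{lem}
\begin{proof}
Write the polytopes as
$R_e=\{\zeta\in[0,1]^b:\ell_{ej}(\zeta)\le0\text{ for all }j\}$, scaled so that
$|\ell_{ej}|\le1$ on the cube. With $\xi=(t,s)$, let
\[
H=\Big(1-\sum_et_e\Big)^2
+\sum_{e,j}\big(\ell_{ej}(\zeta)+t_e-1+2s_{ej}\big)^2+M\sum_et_e(1-t_e),
\]
where the integer $M$ is so large that $H$ is concave in each $t_e$. If
$\zeta\in R_e$, then $H$ vanishes when $t$ is the $e$th unit vector and $s$ is
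chosen suitably.

For a lower bound, concavity lets us assume that $t$ is a $0/1$ vector. If it
is not a unit vector, then $H\ge1$. If it is the $e$th unit vector, then
$H\ge\sum_j\max(\ell_{ej}(\zeta),0)^2$. By Hoffman's error bound \cite{Hof},
this sum is at least a positive constant times $\dist(\zeta,R_e)^2$. So
$H\ge c\,\dist(\zeta,R)^2$ for some rational $c>0$. Such a $c$ is found by
testing $1,\frac12,\frac13,\dots$ with Tarski's procedure. Take $P=H/c$.
\end{proof}

\begin{thm}\label{box}
Consider problems with $K_i=[0,1]^{\Dt_i}$ for all $i$.

(i) The limit $f^*_\infty$ is computable from the data, and asymptotic
exactness is in $\Pi_1$.

(ii) There is a fixed pattern with three blocks for which asymptotic exactness
is $\Pi_1$-complete, even when $f$ is quadratic.
\end{thm}
\begin{proof}
(i) Let $\lambda_N$ be the least cost of a consistent family supported on the
grid of mesh $1/N$. This is the value of a finite rational linear program.
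Rounding every coordinate down to the grid preserves consistency. So
$f^*_\infty\le\lambda_N\le f^*_\infty+C/N$, where $C$ is computed from the
coefficients of the $f_i$. Also, $f^*_\infty=f^*$ if and only if
$\lambda_N\ge f^*$ for all $N$.

(ii) Fix a counter machine without coins whose set of nonhalting inputs is
$\Pi_1$-complete. Encode a configuration as $y=(e_q,u)$, where $e_q$ is the
unit vector of the instruction $q$ and $u_j=2^{-c_j}$. An increment halves
$u_j$. The two branches of a test are ``$u_j=1$, leave $u$ unchanged'' and
``$u_j\le1/2$, double $u_j$''. We apply these rules to arbitrary
$u\in[0,1]^d$. Let $y_0$ encode the initial configuration for a given input.

Put $z=(y,\rho)$ with $\rho\in[0,1]$. Let $R$ consist of the following triples
$(z,z',r)$, in which $r$ is the reward:
\begin{itemize}
\item[(a)] $y'$ is obtained from $y$ by one of the rules, $\rho'=\rho/4$ and
$r=0$;
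\item[(b)] the instruction of $y$ is $\stp$, $z'=(y_0,1)$ and $r=\rho$;
\item[(c)] $z=z'=0$ and $r=0$.
\end{itemize}
This is a finite union of polytopes. Let $P(z,z',r,\xi)$ be given by
Lemma~\ref{pen}. Take the three blocks $(z,z',r,\xi)$, $(z',z'')$ and
$(z'',z)$, whose sizes do not depend on the input. The objective is
\[
f=300E-r^2,\qquad E=P+\|z'-z''\|_2^2+\|z''-z\|_2^2 .
\]

We first show that $f^*=0$. On $R$ we have $r\le\|z-z'\|_2$, because the
instruction changes in (b). Comparing with a nearest point of $R$, we get
$r\le\|z-z'\|_2+3\sqrt P\le5\sqrt E$ on the whole box. Hence $f\ge0$, and (c)
gives a zero.

If the machine halts after $T$ steps, its run and the return (b) form a cycle
of $T+1$ triples in $R$. Take the uniform measure on this cycle, with $\xi$
chosen so that $P=0$, and diagonal couplings in the other two blocks. The cost
is $-16^{-T}/(T+1)<0$.

Suppose the machine does not halt. Let $Y$ be the set of encoded configurations
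in its run. Let $\delta(y)\in[0,1]$ be the distance from $y$ to $Y$ in the
maximum norm, and put
\[
\Phi(z)=\rho\,\delta(y).
\]
The function $\Phi$ is $2$-Lipschitz on the cube. We claim that
\begin{equation}\label{lyap}
\Phi(z')\le\tfrac12\Phi(z)\quad\text{and}\quad r\le\Phi(z)
\qquad\text{on }R .
\end{equation}
In case (a) it suffices to show $\delta(y')\le2\delta(y)$. This is trivial if
$\delta(y)\ge1/2$. Otherwise, any point of $Y$ at distance less than $1/2$ from
$y$ has the same instruction and takes the same branch. That branch at most
doubles distances, which gives the inequality. In case (b) we have
$\delta(y)=1$ and $\delta(y_0)=0$. Case (c) is clear. This proves
\eqref{lyap}.

Comparing again with a nearest point of $R$, we obtain on the whole box
\begin{equation}\label{lyap2}
\Phi(z')\le\tfrac12\Phi(z)+3\sqrt P,\qquad r\le\Phi(z)+3\sqrt P .
\end{equation}
Take any consistent family. Let $\epsilon^2$ be the sum of the integrals of the
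three terms of $E$. Let $A,A',A''$ be the $L^2$ norms of
$\Phi(z),\Phi(z'),\Phi(z'')$, which are well defined by consistency. The third
and second blocks give $A\le A''+2\epsilon\le A'+4\epsilon$. The first block
and \eqref{lyap2} give $A'\le A/2+3\epsilon$. Thus $A\le14\epsilon$, and by
\eqref{lyap2} the $L^2$ norm of $r$ is at most $17\epsilon$. The cost is at
least $(300-17^2)\epsilon^2\ge0$, so $f^*_\infty=0$.

Hence $f^*_\infty=f^*$ if and only if the machine does not halt.
\end{proof}

\begin{remark}
Three blocks are the fewest possible, since every pattern with two blocks has
the RIP. In contrast with Theorems~\ref{dich} and \ref{values}, the blocks here
may be large, although their sizes are absolute constants.
\end{remark}

\section{Conclusions and discussions}

Without the running intersection property, the limit of the sparse relaxations
can be a more complicated object than the minimum it is meant to approximate.
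Its equality with the minimum is undecidable for every such pattern. With two
independent cycles, it can be any number that is approximable from below. These
are worst case statements, and they do not conflict with the good numerical
behavior reported in \cite{ND}. They show that no checkable condition on the
data can be both necessary and sufficient for asymptotic exactness.

Two questions remain open. The first concerns a single cycle with blocks of two
variables. Its limits can be transcendental by Example~\ref{log}, and
asymptotic exactness is undecidable. We do not know whether the limit is always
computable. The second is whether Theorem~\ref{box}(ii) holds for the triangle
on three variables, with objectives of arbitrary degree.

\begin{thebibliography}{99}\small
\bibitem{AK} A. Atserias and P. Kolaitis. Structure and complexity of bag
consistency. {\it Proc. PODS}, 2021.
\bibitem{BFMY} C. Beeri, R. Fagin, D. Maier and M. Yannakakis. On the
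desirability of acyclic database schemes. {\it J. ACM} 30 (1983), 479--513.
\bibitem{CHKW} C. Calude, P. Hertling, B. Khoussainov and Y. Wang. Recursively
enumerable reals and Chaitin $\Omega$ numbers. {\it Theoret. Comput. Sci.} 255
(2001), 125--149.
\bibitem{Cha} G. Chaitin. A theory of program size formally identical to
information theory. {\it J. ACM} 22 (1975), 329--340.
\bibitem{GH} L. Gayral and M. Hoyrup. Computable ergodic optimisation.
arXiv:2607.11404.
\bibitem{HM} M. Hochman and T. Meyerovitch. A characterization of the entropies
of multidimensional shifts of finite type. {\it Ann. of Math.} 171 (2010),
2011--2038.
\bibitem{Hof} A. Hoffman. On approximate solutions of systems of linear
inequalities. {\it J. Res. Nat. Bur. Standards} 49 (1952), 263--265.
\bibitem{MIP} Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen.
MIP$^*$=RE. arXiv:2001.04383.
\bibitem{KK} B. Kaminski and J.-P. Katoen. On the hardness of almost-sure
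termination. {\it Proc. MFCS}, 2015.
\bibitem{KCG} P. Koiran, M. Cosnard and M. Garzon. Computability with
low-dimensional dynamical systems. {\it Theoret. Comput. Sci.} 132 (1994),
113--128.
\bibitem{KHM} M. Korda, D. Henrion and I. Mezi\'c. Convex computation of
extremal invariant measures of nonlinear dynamical systems and Markov
processes. {\it J. Nonlinear Sci.} 31 (2021).
\bibitem{KPS} O. Kurganskyy, I. Potapov and F. Sancho-Caparrini. Reachability
problems in low-dimensional iterative maps. {\it Internat. J. Found. Comput.
Sci.} 19 (2008), 935--951.
\bibitem{Las} J. B. Lasserre. Convergent SDP-relaxations in polynomial
optimization with sparsity. {\it SIAM J. Optim.} 17 (2006), 822--843.
\bibitem{Min} M. Minsky. {\it Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.
\bibitem{ND} J. Nie and J. Demmel. Sparse SOS relaxations for minimizing
functions that are summations of small polynomials. arXiv:math/0606476.
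\bibitem{NQTZ} J. Nie, Z. Qu, X. Tang and L. Zhang. A characterization for
tightness of the sparse Moment-SOS hierarchy. arXiv:2406.06882.
\bibitem{Put} M. Puterman. {\it Markov Decision Processes}. Wiley, 1994.
\bibitem{Pu} M. Putinar. Positive polynomials on compact semi-algebraic sets.
{\it Indiana Univ. Math. J.} 42 (1993), 969--984.
\bibitem{Soa} R. Soare. {\it Recursively Enumerable Sets and Degrees}.
Springer, 1987.
\bibitem{Var} L. F. Vargas. On the hardness of deciding the finite convergence
of Lasserre hierarchies. arXiv:2401.12613.
\bibitem{Vor} N. Vorob'ev. Consistent families of measures and their
extensions. {\it Theory Probab. Appl.} 7 (1962), 147--163.
\bibitem{WKKM} H. Waki, S. Kim, M. Kojima and M. Muramatsu. Sums of squares and
semidefinite program relaxations for polynomial optimization problems with
structured sparsity. {\it SIAM J. Optim.} 17 (2006), 218--242.
\end{thebibliography}

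\end{document}
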